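\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem,booktabs,algorithm,algpseudocode}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Cset}{\widehat{\mathcal C}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\chisq}{\chi^2(Q_X\|P_X)}
\newcommand{\chisqZ}{\chi^2(Q_Z\|P_Z)}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
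\newtheorem{assumption}{Assumption}

\title{Higher-Order Sketched Calibration\\ for Conformal Prediction under Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sketched calibration weights conformal scores by the likelihood ratio of a compressed covariate $Z=T(X)$. It avoids the exponential cost of the discarded shift but loses up to $\Delta_T$ in coverage, and this \emph{leakage} is of first order in that shift. We raise the order without changing the sketch. For an arbitrary shift, doubling the calibration cost replaces the known leakage bound $\sqrt{\Gamma/2}$ by $\Gamma$, the discarded Kullback--Leibler divergence. For Gaussian mean shifts and for product shifts, a correction of degree $D$, built without labels, leaves a leakage of order $D+1$ and multiplies the cost by a polynomial in the size of the shift. In the Gaussian linear model with a shift of size $\mu$, the finite-sample guarantee $1-\alpha-\Delta_T$ becomes $1-\alpha-(3\Delta_T)^{D+1}$ at a cost factor of at most $(1+\mu^2)^D$, whereas nonnegative weights fixed in advance need an exponential cost to go beyond first order. Corrected weights are optimal: for every pair of covariate laws they attain the minimax risk over all set-valued rules, measured by undercoverage plus excess length, up to a factor depending only on $\alpha$. In the high-dimensional Gaussian single-index model this remains true against rules that see every covariate and may try to learn the index.
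\end{abstract}

\section{Introduction}

Weighted conformal prediction \cite{tibshirani2019} keeps finite-sample coverage under covariate shift by weighting each calibration score with the ratio $w=\mathrm dQ_X/\mathrm dP_X$ of the target and source covariate laws. With $m$ calibration points, its realised coverage fluctuates on the scale $\sqrt{(1+\chisq)/m}$ \cite{isaev2026,pournaderi2026a}. We call the numerator the \emph{calibration cost}; it is usually exponential in the size of the shift. Pournaderi \cite{sketch} proposed to weight instead by the ratio of a sketch $Z=T(X)$. The main theorem of that paper says that the cost then falls to $1+\chisqZ$ and that coverage is at least $1-\alpha-\Delta_T$, where the leakage $\Delta_T$ is the average total-variation distance between the source and target laws of $Y$ given $Z$. A lower bound shows that threshold rules based on sketched data must pay the leakage. The choice thus appears to be between an exponential cost and a bias that does not decrease with $m$. However, the analyst still holds the discarded covariates and knows their ratio, and a small part of this information can remove most of the bias.

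\paragraph{A simple example.}
Let $X=(Z,U,U')$ be standard Gaussian under the source, and let the target move $U$ by $\nu=5$. Let $Y=g(Z)+\rho U+\sqrt{1-\rho^2}\,U'$ with $\rho=0.05$, and keep only $Z$. Given $Z$, the response moves by $\tau=\nu\rho=\frac14$, and $\Delta_T\approx0.099$. Full weighting removes this bias at the cost $e^{25}\approx7\cdot10^{10}$. Now expand the discarded ratio,
\[
e^{\nu U-\nu^2/2}=1+\nu U+\tfrac{\nu^2}2(U^2-1)+\cdots ,
\]
and weight by the first two terms. The cost is $26$, and we shall see that the coverage loss is at most $0.023$. With three terms the cost is below $339$ and the loss is at most $0.0032$. The cost grows in powers of $\nu$, while the bias shrinks in powers of $\tau$. The weights involve none of $g$, $\rho$ and $U'$.

\paragraph{The obstacle.}
The weight $1+\nu U$ is negative on $42\%$ of the source population. It is not a likelihood ratio, so there is no surrogate target to which weighted conformal prediction could be applied. Nor can it be replaced by a nonnegative weight of comparable cost (Proposition~\ref{prop:nonneg}). Moreover, the bias is small only for events determined by $Z$ and the score, so the threshold must not depend on the corrected weight of the test point. Algorithm~\ref{alg} meets these requirements, and it is exactly sketched calibration when no correction is made.

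\paragraph{This paper.}
There are three contributions.
\begin{enumerate}[leftmargin=1.8em,itemsep=2pt]
\item \textbf{A second-order bound for every shift (Theorem~\ref{thm:main}(i)).} Under the hypotheses of \cite{sketch}, multiplying the cost by $M\ge2$ replaces the leakage bound $\sqrt{\Gamma/2}$ by $\Gamma/\log(1+M)$, where $\Gamma$ is the discarded Kullback--Leibler divergence. Both zero-leakage cases are kept, and the dependence on $M$ is sharp.
\item \textbf{Leakage of any order at polynomial cost (Theorem~\ref{thm:main}(ii)--(iii)).} For Gaussian and product shifts, let $\nu$ be the size of the discarded shift and $\tau$ the size of the part of it that reaches the score. A correction of degree $D$ has leakage of order $\tau^{D+1}/\sqrt{(D+1)!}$ and multiplies the cost by at most $\sum_{l\le D}\nu^{2l}/l!$. Sketched calibration is the case $D=0$. The response kernel need not be smooth, and the directions on which it depends need not be known.
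\item \textbf{Optimality among all prediction sets (Theorems~\ref{thm:lb} and \ref{thm:gausslb}).} We determine the minimax risk, up to a factor depending on $\alpha$, for every shift, every observed summary and every sufficient statistic. The lower bound applies to arbitrary set-valued rules. This answers the first open problem of \cite{sketch} for a loss that charges excess length. For an unknown Gaussian index in high dimension the risk is of order $\tau^{D+1}+\nu^D/\sqrt m$, with $D=\lfloor\log m/(2\log(\nu/\tau))\rfloor$, while rules based on sketched data cannot go below order $\tau$.
\end{enumerate}

\paragraph{Organisation.}
Section~\ref{sec:background} recalls the result we improve. Section~\ref{sec:main} defines the corrections and proves the main theorem, Section~\ref{sec:gauss} works out the Gaussian model, Section~\ref{sec:lb} gives the minimax results, and Section~\ref{sec:disc} lists open problems. The appendices analyse the algorithm (\ref{app:alg}) and prove the minimax bounds (\ref{app:lb}).

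\section{Related work}

The closest work is \cite{sketch}, from which we take the setting, the notion of leakage and the Gaussian model; we know of no later improvement of its main theorem. The realised coverage of fully weighted calibration is studied in \cite{isaev2026,pournaderi2026a,pournaderi2026b}. A root-$m$ error under a finite second moment is known there for nonnegative weights, and we claim no novelty for that rate. Li \cite{li2026} finds the shortest rule that is valid under every weighted-exchangeable law; that rule uses the full ratio. Truncated weights go back to Ionides \cite{ionides2008} and are analysed for conformal prediction by Wang and Goel \cite{wang2026}. Our first correction truncates only the discarded factor of the ratio and returns the removed mass to the same fibre, which keeps it exact under sufficiency. Reduced-dimension weighting and its bias also appear in domain adaptation \cite{stojanov2019} and in the theory of deconfounding scores \cite{damour2021,clivio2026}. Those papers look for a representation with little bias, whereas we reduce the bias of a given one.

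Truncating an expansion of a likelihood ratio is an established idea. The first-order truncation of a product ratio is the pseudoinverse estimator for slates \cite{swaminathan2017}. Higher orders are used for network experiments \cite{cortez2023} and for policy evaluation \cite{tang2020}, and the truncated Hermite series is the low-degree likelihood ratio \cite{kunisky2019}. The damping of high-order terms by independent noisy channels is also standard \cite{mossel2010}. What we add is the resulting finite-sample theory of leakage on the fibres of a sketch, and its optimality.

Signed combinations of empirical distribution functions have been used for conformal prediction with noisy labels \cite{sesia2023}. Algorithm~\ref{alg} is a relative of conformal risk control with a monotonised empirical risk \cite{crc2024}, and its proof is a leave-one-out argument in the spirit of \cite{angelopoulos2026}. The duality between linear estimators and two-point lower bounds, used in Theorem~\ref{thm:lb}, comes from \cite{donoho1994,polyanskiy2019}; see \cite{ma2022} for an instance-wise result on importance weighting in bandits. Our perturbation of two response bands is adapted from \cite{isaev2026,sketch}, and the mixture argument is Ingster's \cite{ingster2003}.

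\section{Background: sketched calibration and its leakage}\label{sec:background}

\subsection{Notation and setting}

Spaces are standard Borel. The calibration pairs $(X_i,Y_i)_{i\le m}$ are i.i.d.\ from $P=P_X\otimes P_{Y|X}$, and the test pair is drawn independently from $Q=Q_X\otimes P_{Y|X}$. The level $\alpha\in(0,1)$, the real-valued score $S=S(X,Y)$ and the sketch $Z=T(X)$ are fixed before calibration. Expectations and the norms $\norm\cdot_1,\norm\cdot_2$ refer to $P$ unless marked otherwise. The coverage of a realised set-valued map $C$ is $\Cov(C)=Q\{Y\in C(X)\}$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density. The Hermite polynomials are defined by $e^{tu-t^2/2}=\sum_lt^lH_l(u)/l!$; they are orthogonal under $N(0,1)$ with squared norms $l!$, and $\varphi H_l=(-1)^l\varphi^{(l)}$.

\begin{assumption}[Known shift]\label{ass:known}
$Q_X\ll P_X$, and $w=\mathrm dQ_X/\mathrm dP_X$ is known.
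\end{assumption}

The sketched ratio is $w_Z=\E[w\mid Z]$. Computing it takes a conditional expectation under $P_X$, and we treat such expectations as available. The \emph{discarded ratio} is $r=w/w_Z$, set to $1$ where $w_Z=0$, so that $w=w_Zr$ and $\E[r\mid Z]=1$ almost surely. Put
\begin{gather*}
K_Z^2=\norm{w_Z}_2^2=1+\chisqZ,\qquad
\Gamma=\E[w\log r]=\E_{Q_Z}\KL(Q_{X|Z}\|P_{X|Z}),\\
\Delta_T=\E_{Q_Z}\TV(Q_{Y|Z},P_{Y|Z})=\tfrac12\norm{\E[w-w_Z\mid Z,Y]}_1 .
\end{gather*}
When $\KL(Q_X\|P_X)$ is finite, $\Gamma=\KL(Q_X\|P_X)-\KL(Q_Z\|P_Z)$.

\subsection{The first-order guarantee}

\begin{theorem}[{\cite[Thm.\ 4.4]{sketch}}]\label{thm:old}
Let Assumption~\ref{ass:known} hold and let the score be a function of $(Z,Y)$. Weighted conformal prediction with the weight $w_Z$ has target coverage at least $1-\alpha-\Delta_T$. Furthermore $K_Z^2\le1+\chisq$,
\[
\Delta_T\le\E_{Q_Z}\TV(Q_{X|Z},P_{X|Z})\le\sqrt{\Gamma/2},
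\]
and $\Delta_T=0$ if $w$ is a function of $Z$ or if $Y$ is independent of $X$ given $Z$.
\end{theorem}

\section{Higher-order sketched calibration}\label{sec:main}

\subsection{Definition}

\begin{definition}[Correction]
A \emph{correction} of the sketch $T$ is an integrable function $v$ of $X$, of either sign, with $\E[v\mid Z]=w_Z$. Its \emph{cost} is $\norm v_2^2$ and its \emph{leakage} is
\[
\Delta_T(v)=\tfrac12\norm{\E[w-v\mid Z,S]}_1 .
\]
\end{definition}

Since $\E[w-v]=0$, every measurable $f$ with values in $[0,1]$ satisfies
\begin{equation}\label{eq:transfer}
\bigl|\E_Qf(Z,S)-\E[v\,f(Z,S)]\bigr|\le\Delta_T(v).
\end{equation}
Algorithm~\ref{alg} gives the test point only its sketched weight, and pays for this by lowering $\alpha$ by a \emph{reserve} $b$. This is any number with
\begin{equation}\label{eq:reserve}
\frac1{m+1}\,\E\max_{i\le m+1}\bigl(v(X_i)-w_Z(Z_i)\bigr)_+\ \le\ b\ \le\ \frac{\norm{v-w_Z}_2}{\sqrt{m+1}},
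\end{equation}
where the $X_i$ are i.i.d.\ from $P_X$. Such numbers exist, by Jensen's inequality and because the maximum of a vector is at most its Euclidean norm.

\begin{algorithm}[!htb]
\caption{Sketched calibration with a correction}\label{alg}
\begin{algorithmic}[1]
\Require score $S$; calibration pairs; sketched ratio $w_Z$; correction $v$; reserve $b$; test covariate $x$; level $\alpha$
\State If $b>\alpha$, return $\R$
\State $u_i\gets w_Z(Z_i)$,\quad $v_i\gets v(X_i)$,\quad $u\gets w_Z(T(x))$,\quad $\Lambda\gets(\alpha-b)(u+\sum_{i\le m}u_i)$
\State Order the points so that $S_{(1)}\ge\dots\ge S_{(m)}$, breaking ties by i.i.d.\ uniform labels; put $S_{(0)}=+\infty$, $S_{(m+1)}=-\infty$ and $W_0=0$
\For{$j=1,\dots,m$}
\State Call the point of rank $j$ \emph{marked} if $\max_{l<j}W_l+u_{(j)}\le\Lambda$
\State $W_j\gets W_{j-1}+v_{(j)}$ if it is marked, and $W_j\gets W_{j-1}+(v_{(j)})_+$ otherwise
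\EndFor
\State $J\gets$ the first $j\ge0$ with $W_j+u>\Lambda$, or $m+1$ if there is none
\State \Return $\Cset_v(x)=\{y:S(x,y)\le S_{(J)}\}$
\end{algorithmic}
\end{algorithm}

The algorithm walks down the scores and stops when the accumulated weight would exceed the budget $\Lambda$. A negative weight is credited only at a marked point, that is, one which the walk would itself have passed as a test point. Two lemmas reduce the analysis to bounds on conditional expectations.

\begin{lemma}[Calibrating with a correction]\label{lem:alg}
Under Assumption~\ref{ass:known}, every correction $v$ satisfies
\[
\Prob_Q\{Y\in\Cset_v(X)\}\ge1-\alpha-\Delta_T(v).
\]
If $S$ has no atoms under $Q$, then also
$\E\bigl|\Cov(\Cset_v)-(1-\alpha)\bigr|\le\Delta_T(v)+9\norm v_2/\sqrt m$.
For $v=w_Z$ the set agrees almost surely with that of sketched calibration.
\end{lemma}
\begin{proof}
Appendix~\ref{app:alg}.
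\end{proof}

Call a random variable $V$ \emph{sufficient} if it determines $Z$ and if $S$ is independent of $X$ given $V$ under $P$. It need not be observed or known.

\begin{lemma}[Leakage through a sufficient variable]\label{lem:suff}
If $V$ is sufficient, then $\Delta_T(v)\le\frac12\norm{\E[w-v\mid V]}_1$.
\end{lemma}
\begin{proof}
Conditional independence gives $\E[w-v\mid V,S]=\E[w-v\mid V]$. Conditioning this variable on $(Z,S)$ does not increase its $L^1$ norm.
\end{proof}

If the score is a function of $(Z,Y)$, the choice $V=(Z,Y)$ gives $\Delta_T(w_Z)\le\Delta_T$. The coverage bound of Theorem~\ref{thm:old} is therefore the case $v=w_Z$.

\subsection{The discarded shift and its relevant part}

Orders beyond the second need structure in the shift. In each of the next two assumptions, $\nu$ measures the discarded shift and $\tau$ the part of it that reaches the score.

\begin{assumption}[Gaussian mean shift]\label{ass:gauss}
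$P_X=N(0,I_d)$ and $Q_X=N(\mu a,I_d)$, with $\mu\ge0$ and $\norm a=1$. The sketch is $Z=\Pi X$, where $\Pi$ has $k<d$ orthonormal rows. The projection of $\mu a$ on $\ker\Pi$ is written $\nu e_0$, with $\nu\ge0$ and $e_0$ a unit vector of $\ker\Pi$, and $U=\ip{e_0}X$. The variable $V=(Z,BX+\xi)$ is sufficient, for some matrix $B$ and some centred Gaussian vector $\xi$, possibly zero, that is independent of $X$. Finally,
$\rho=\norm{\E[U\mid V]}_2$ and $\tau=\nu\rho$.
\end{assumption}

Here $K_Z^2=e^{\mu^2-\nu^2}$ and $r=e^{\nu U-\nu^2/2}$. The matrix $B$ may have any number of rows, and the law of $S$ given $V$ is arbitrary. When $\xi=0$, $\tau$ is the length of the projection of $\nu e_0$ on the span of the rows of $\Pi$ and $B$.

\begin{assumption}[Product shift on the fibres]\label{ass:prod}
$X=(Z,X^1,\dots,X^p)$ and $r=\prod_jr_j$, where $r_j$ is a function of $(Z,X^j)$ with $\E[r_j\mid Z]=1$. There is a sufficient variable $V=(Z,V^1,\dots,V^p)$ such that the pairs $(X^j,V^j)$ are independent given $Z$ under $P$. With $\bar r_j=\E[r_j\mid Z,V^j]$, almost surely
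\[
\sum_j\Var(r_j\mid Z)\le\nu^2,\qquad \sum_j\Var(\bar r_j\mid Z)\le\tau^2 .
\]
\end{assumption}

Each $V^j$ may be a noisy or coarsened version of its block, or a constant if the block does not affect the score.

\subsection{Main result}

For an integer $D\ge0$ put $F_D(\nu)=\sum_{l=0}^D\nu^{2l}/l!$, and note that $F_D(\nu)\le(1+\nu^2)^D$.

\begin{theorem}[Leakage of higher order at a controlled calibration cost]\label{thm:main}
Let Assumption~\ref{ass:known} hold. In each of the cases (i)--(iii) below, $v$ is a correction with
$\norm v_2^2\le\min\{FK_Z^2,\ 1+\chisq\}$, and
\begin{equation}\label{eq:val}
\Prob_Q\{Y\in\Cset_v(X)\}\ \ge\ 1-\alpha-\lambda .
\end{equation}
If $S$ has no atoms under $Q$, then also
\begin{equation}\label{eq:err}
\E\bigl|\Cov(\Cset_v)-(1-\alpha)\bigr|\ \le\ \lambda+9\sqrt{\frac{F\,(1+\chisqZ)}m}.
\end{equation}
\begin{enumerate}[leftmargin=2.2em,itemsep=2pt]
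\item[(i)] (Any shift) For $M\ge2$, take $v=w_Z\bigl(r\wedge M+\E[(r-M)_+\mid Z]\bigr)$, $F=M$ and
\[
\lambda=\E(w-Mw_Z)_+\ \le\ \min\Bigl\{\E_{Q_Z}\TV(Q_{X|Z},P_{X|Z}),\ \frac{\Gamma}{\log(1+M)}\Bigr\}.
\]
\item[(ii)] (Gaussian shift) Under Assumption~\ref{ass:gauss}, for $D\ge0$, take
\[
v=v_D=w_Z\sum_{l=0}^D\frac{\nu^l}{l!}H_l(U),\qquad F=F_D(\nu),\qquad
\lambda=\frac{\tau^{D+1}}{2\sqrt{(D+1)!}} .
\]
\item[(iii)] (Product shift) Under Assumption~\ref{ass:prod}, for $D\ge0$, take
\[
v=w_Z\sum_{\substack{A\subseteq\{1,\dots,p\}\\|A|\le D}}\ \prod_{j\in A}(r_j-1),\qquad F=F_D(\nu),\qquad
\lambda=\frac{e^{\tau^2/2}\,\tau^{D+1}}{2\sqrt{(D+1)!}} .
\]
\item[(iv)] (Zero leakage) In all three cases $\lambda$ can be replaced by $0$ if $w$ is a function of $Z$ or if $S$ is independent of $X$ given $Z$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:alg}, it is enough to check that $v$ is a correction, to bound its cost, and to show that $\Delta_T(v)\le\lambda$.

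(i) Put $c=\E[r\wedge M\mid Z]\in[0,1]$. Then $v=w_Zh$ with $h=(r\wedge M)+1-c$, and $\E[h\mid Z]=1$. Since $c\mapsto Mc-c^2$ increases on $[0,1]$ when $M\ge2$,
\[
\E[h^2\mid Z]=1+\Var(r\wedge M\mid Z)\le1+Mc-c^2\le M .
\]
Truncation is $1$-Lipschitz, so also $\Var(r\wedge M\mid Z)\le\Var(r\mid Z)$. Multiplying by $w_Z^2$ and integrating gives both cost bounds. Next, $w-v=w_Z\{(r-M)_+-\E[(r-M)_+\mid Z]\}$, so Lemma~\ref{lem:suff} with $V=X$ gives
\[
\Delta_T(v)\le\tfrac12\norm{w-v}_1\le\E[w_Z(r-M)_+]=\lambda .
\]
The first bound on $\lambda$ holds because $\E[w_Z(r-1)_+]=\E_{Q_Z}\TV(Q_{X|Z},P_{X|Z})$. For the second, let $\phi(t)=t\log t-t+1\ge0$ and $s=\log(1+M)\ge1$. Since $\sup_{t\ge0}\{st-\phi(t)\}=e^s-1=M$, we have $\phi(t)\ge st-M\ge s(t-M)$. Hence $(r-M)_+\le\phi(r)/s$, and $\E[w_Z\phi(r)]=\Gamma$.

(ii) The variable $U$ is standard normal and independent of $Z$. Orthogonality gives $\E[v_D\mid Z]=w_Z$ and $\norm{v_D}_2^2=K_Z^2F_D(\nu)\le K_Z^2e^{\nu^2}=\norm w_2^2$.

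The pair $(U,V)$ is jointly Gaussian. If $\rho=0$, then $U$ is independent of $V$ and $\E[w-v_D\mid V]=0$. Otherwise write $\E[U\mid V]=\rho G$. Then $G$ is standard normal, and it is independent of $Z$ because $\rho\,\E[GZ]=\E[UZ]=0$. Given $V$, the law of $U$ is $N(\rho G,1-\rho^2)$, so
\[
\E[e^{tU-t^2/2}\mid V]=e^{t\rho G-t^2\rho^2/2},\qquad \E[H_l(U)\mid V]=\rho^lH_l(G),
\]
the second identity following from the first by differentiation at $t=0$. Therefore
\[
\E[w-v_D\mid V]=w_Z\Bigl(e^{\tau G-\tau^2/2}-\sum_{l\le D}\frac{\tau^l}{l!}H_l(G)\Bigr).
\]
The two factors are independent and $\E w_Z=1$. Taylor's formula with integral remainder now gives
\begin{equation}\label{eq:taylor}
\begin{split}
\norm{\E[w-v_D\mid V]}_1&=\int\Bigl|\varphi(g-\tau)-\sum_{l\le D}\frac{(-\tau)^l}{l!}\varphi^{(l)}(g)\Bigr|\,\mathrm dg\\
&\le\frac{\tau^{D+1}}{(D+1)!}\int|\varphi^{(D+1)}|\ \le\ \frac{\tau^{D+1}}{\sqrt{(D+1)!}},
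\end{split}
\end{equation}
because $\int|\varphi^{(l)}|=\E|H_l(G)|\le\sqrt{l!}$. Lemma~\ref{lem:suff} completes this case.

(iii) Put $\pi_A=\prod_{j\in A}(r_j-1)$ and $\bar\pi_A=\prod_{j\in A}(\bar r_j-1)$, so that $r=\sum_A\pi_A$ and $\pi_\varnothing=1$. Given $Z$, the factors are independent and centred. Hence the $\pi_A$ are conditionally orthogonal, and so are the $\bar\pi_A$. For nonnegative numbers $t_j$ we have $\sum_{|A|=l}\prod_{j\in A}t_j\le(\sum_jt_j)^l/l!$, so
\[
\sum_{|A|=l}\E[\pi_A^2\mid Z]\le\frac{\nu^{2l}}{l!},\qquad
\sum_{|A|=l}\E[\bar\pi_A^2\mid Z]\le\frac{\tau^{2l}}{l!}.
\]
Orthogonality and the first inequality show that $v$ is a correction satisfying both cost bounds. Conditional independence of the pairs gives $\E[\pi_A\mid V]=\bar\pi_A$. By the Cauchy--Schwarz inequality given $Z$,
\[
\norm{\E[w-v\mid V]}_1=\E\Bigl[w_Z\Bigl|\sum_{|A|>D}\bar\pi_A\Bigr|\Bigr]
\le\Bigl(\sum_{l>D}\frac{\tau^{2l}}{l!}\Bigr)^{1/2}\le\frac{e^{\tau^2/2}\tau^{D+1}}{\sqrt{(D+1)!}},
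\]
and Lemma~\ref{lem:suff} applies again.

(iv) If $w$ is a function of $Z$, then $r=1$. This forces $\nu=0$ in (ii) and, by orthogonality, $r_j=1$ for all $j$ in (iii). So $v=w$ in all three cases. If $Z$ is sufficient, use Lemma~\ref{lem:suff} with $V=Z$.
\end{proof}

\subsection{What the correction changes}

With $M=2$, part (i) turns the bound $\sqrt{\Gamma/2}$ of Theorem~\ref{thm:old} into $\Gamma/\log3<\Gamma$, and its leakage bound is never above either bound of that theorem. The weights in (ii) and (iii) depend on neither $V$ nor $\tau$. One can therefore choose the largest degree for which the second term of \eqref{eq:err} is acceptable, without knowing anything about the response.

\begin{remark}[Keeping the first-order guarantee]
In a particular problem $\Delta_T$ can be small through cancellation, and a correction can then increase the leakage. For a score that is a function of $(Z,Y)$, the union $\Cset_{w_Z}\cup\Cset_v$ has coverage at least $1-\alpha-\min\{\Delta_T,\lambda\}$. The union may over-cover when sketched calibration does.
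\end{remark}

\begin{remark}[Without structure, part (i) is sharp]\label{rem:sharp}
Let $S=Y=X\in\{0,1\}$, let $T$ be constant, and let $Q_X\{1\}=\delta\in(0,1)$ and $P_X\{1\}=\delta^2/(4M)$. Then $\Delta_T\le\delta$ and $\Gamma\le\delta\log(4M/\delta)$. A correction of cost at most $M$ has $\E[v\ind\{X=1\}]\le\delta/2$ by the Cauchy--Schwarz inequality, so $\Delta_T(v)\ge\delta/2$. Thus no power of $\Delta_T$ above the first is attainable at a fixed cost for all shifts. Taking $\delta=1/M$ gives $\Delta_T(v)\ge\Gamma/(4\log(2M))$, so the factor $1/\log(1+M)$ is optimal up to an absolute constant.
\end{remark}

\section{The Gaussian single-index model}\label{sec:gauss}

In this section the covariates and the sketch are those of Assumption~\ref{ass:gauss}, and the subscript $\perp$ denotes projection on $\ker\Pi$. In the linear model of \cite[Sec.\ 5]{sketch}, the new guarantee can be written in terms of the old one.

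\begin{corollary}[Any power of the leakage]\label{cor:power}
Let $Y=\ip\beta X+\sigma N$, with $\sigma>0$ and $N\sim N(0,1)$ independent of $X$, and let the score be a function of $(Z,Y)$. If $\Delta_T\le\frac13$, then for every $D\ge0$,
\[
\Prob_Q\{Y\in\Cset_{v_D}(X)\}\ge1-\alpha-\frac{(3\Delta_T)^{D+1}}{2\sqrt{(D+1)!}},\qquad
\norm{v_D}_2^2\le(1+\mu^2)^DK_Z^2 .
\]
\end{corollary}
\begin{proof}
Take $V=(Z,Y)$. It is equivalent to the independent pair $(Z,\ip{\beta_\perp}X+\sigma N)$, so
$\tau=\mu|\ip{\beta_\perp}{a_\perp}|/(\sigma^2+\norm{\beta_\perp}^2)^{1/2}$.
The equality in \eqref{eq:taylor} with $D=0$ gives $\Delta_T=2\Phi(\tau/2)-1$. This is a concave increasing function of $\tau$ that vanishes at $0$ and exceeds $\frac13$ at $1$. Hence $\tau\le3\Delta_T$. Apply Theorem~\ref{thm:main}(ii) and use $\nu\le\mu$.
\end{proof}

For the example of the introduction, with $\nu=5$ and $\tau=\frac14$, the values are as follows. The first leakage is exact to the digits shown, and the next three are the bounds of Theorem~\ref{thm:main}(ii).
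\begin{center}\small
\begin{tabular}{lccccc}
\toprule
 & sketched ($D=0$) & $D=1$ & $D=2$ & $D=3$ & full weighting\\
\midrule
leakage & $0.099$ & $0.023$ & $0.0032$ & $0.0004$ & $0$\\
cost factor & $1$ & $26$ & $339$ & $2943$ & $7\cdot10^{10}$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Large leakage can be removed too.}
Suppose that an upper bound $\bar\tau$ on $\tau$ is known. Fix $\varepsilon\in(0,\alpha)$ and take
\[
n=D+1\ge\max\{2e\bar\tau^2,\ 2\log_2(1/\varepsilon)\}.
\]
Then $\tau^{2n}/n!\le(e\tau^2/n)^n\le2^{-n}\le\varepsilon^2$, so $\lambda\le\varepsilon/2$. Run with $\alpha-\varepsilon/2$ in place of $\alpha$, the rule has coverage at least $1-\alpha$. For an atomless score its expected coverage error is at most $\varepsilon+9K_Z(1+\nu^2)^{D/2}/\sqrt m$. This holds even when $\Delta_T>\alpha$, in which case no adjustment of the level lets Theorem~\ref{thm:old} certify coverage $1-\alpha$.

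\paragraph{Nonnegative weights stay at first order.}
One might try instead to use a different sketch, or a clipped or tempered ratio. All of these give nonnegative weights. The next result shows that, if they are chosen without labels, they cannot raise the order at a subexponential cost.

\begin{proposition}\label{prop:nonneg}
Let $d\ge k+2$, $0<\tau\le\min\{1,\nu\}$ and $\rho=\tau/\nu$. Let $e_1\in\ker\Pi$ be a unit vector orthogonal to $e_0$, and consider the two models $S=Y=\ip{\beta_\pm}X+N$, with $N$ as in Corollary~\ref{cor:power} and $\beta_\pm=\rho e_0\pm\sqrt{1-\rho^2}\,e_1$. If $v\ge0$ is a function of $X$ with $\E v=1$ and $\norm v_2^2\le\frac12e^{\nu^2/21}$, then in at least one of the two models
\[
\E[(w-v)\ind\{Y>0\}]\ge\tau/8 .
\]
In both models, $\Delta_T(v_D)\le\tau^{D+1}/(2\sqrt{(D+1)!})$.
\end{proposition}
\begin{proof}
Let $f(x)$ be the average over the two models of $P\{Y>0\mid X=x\}-\frac12$. With $c=\sqrt{1-\rho^2}\,\ip{e_1}X$,
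\[
f(X)=\tfrac12\{\Phi(c+\rho U)-\Phi(c-\rho U)\},\qquad\text{so}\qquad |f(X)|\le\rho|U|/\sqrt{2\pi}.
\]
Under $Q$ both responses are $N(\tau,2)$. Hence $\E[wf]=\Phi(\tau/\sqrt2)-\frac12\ge\tau/4$, by concavity and $\Phi(1/\sqrt2)>\frac34$. Since $v$ is a probability density with respect to $P_X$, the inequalities of Jensen and Cauchy--Schwarz give, for $t>0$,
\[
\exp\bigl(t\,\E[v|U|]\bigr)\le\E[ve^{t|U|}]\le\sqrt2\,\norm v_2\,e^{t^2}.
\]
Optimising over $t$ yields $\E[v|U|]\le\sqrt{2\log(2\norm v_2^2)}\le\nu\sqrt{2/21}$. Thus $\E[vf]\le\tau/\sqrt{21\pi}\le\tau/8$ and $\E[(w-v)f]\ge\tau/8$. As $\E[w-v]=0$, this is the first claim. The second follows from \eqref{eq:taylor} and Lemma~\ref{lem:suff} with $V=(Z,\ip{\beta_\pm}X)$.
\end{proof}

\begin{remark}[A Gaussian component is enough]
Let $X=X^0+\Xi$, where $\Xi$ has the source and target laws of Assumption~\ref{ass:gauss} and $X^0$ is independent of $\Xi$, with an arbitrary law that is common to source and target. Let $Z=\Pi X$, and let $V=(Z,BX+\xi)$ be sufficient, with $\xi$ centred Gaussian and independent of $(X^0,\Xi)$. Form $\widetilde w$, $\widetilde v_D$ and $\tau$ for the Gaussian covariate $\Xi$ and the variable $\widetilde V=(\Pi\Xi,B\Xi+\xi)$, and put $v=\E[\widetilde v_D\mid X]$. Since $w=\E[\widetilde w\mid X]$ and $V$ is a function of $(X,\xi)$, we have $\E[w-v\mid V]=\E[\widetilde w-\widetilde v_D\mid V]$. As $V$ is also a function of $(X^0,\widetilde V)$, the $L^1$ norm of this variable is at most that of $\E[\widetilde w-\widetilde v_D\mid\widetilde V]$, which \eqref{eq:taylor} bounds. The same computation with $B=0$ and $\xi=0$ shows that $v$ is a correction. So the leakage bound of part (ii) holds for every such mixture, at a cost of at most $e^{\mu^2-\nu^2}F_D(\nu)$.
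\end{remark}

\section{Corrected weights are optimal among all prediction sets}\label{sec:lb}

Coverage error alone cannot rank arbitrary prediction sets: a set that takes a fraction $1-\alpha$ of every band of responses can have exact coverage and be useless \cite[Rem.\ 6.2]{sketch}. We therefore charge for length as well. Throughout this section $\alpha\le\frac12$, the response lies in $\mathcal Y=[0,1+\alpha]$, and $S(x,y)=y$. A kernel is \emph{regular} if every $P_{Y|X=x}$ has a density on $\mathcal Y$ with values in $[\frac38,\frac54]$. Let $q_\star$ be the $(1-\alpha)$-quantile of $Y$ under $Q$, which is the length of the oracle set $[0,q_\star]$. The loss of a measurable set-valued map $C$ is
\[
\mathcal L(C)=\bigl(1-\alpha-\Cov(C)\bigr)_++\bigl(\E_Q|C(X)\cap\mathcal Y|-q_\star\bigr)_+ ,
\]
where $|\cdot|$ is Lebesgue measure. A \emph{rule} turns its data into such a map. It may be randomised, may know $P_X$ and $Q_X$, and may learn a score of its own. For a common threshold, $C\equiv(-\infty,q]$, the lower bound on the density gives
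\begin{equation}\label{eq:losscov}
\mathcal L(C)\le\tfrac83\,|\Cov(C)-(1-\alpha)| .
\end{equation}
Lower bounds on $\mathcal L$ therefore also apply to the coverage error of threshold rules.

Let $O$ and $V$ be measurable functions of $X$. The rule observes $O$, and the response depends on $V$. Define
\[
\mathcal R_m(O,V)=\inf_v\Bigl\{\norm{\E[w-v\mid V]}_1+\frac{\norm v_2}{\sqrt m}\Bigr\},
\]
where $v$ ranges over the square-integrable functions of $O$.

\begin{theorem}[The minimax risk for every shift]\label{thm:lb}
Under Assumption~\ref{ass:known}, let $\mathfrak M_m(O,V)$ be the infimum, over rules based on $(O_i,Y_i)_{i\le m}$, of the largest expected loss over the regular kernels that depend on $x$ only through $V$. For every $m\ge1$,
\[
\frac\alpha{80}\,\mathcal R_m(O,V)\ \le\ \mathfrak M_m(O,V)\ \le\ 27\,\mathcal R_m(O,V).
\]
The upper bound holds already for the rules given by Algorithm~\ref{alg}.
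\end{theorem}

\begin{corollary}[Sketched data cannot avoid the leakage]\label{cor:allsets}
If $V$ determines $Z$, then for every $m$,
\[
\mathfrak M_m(Z,V)\ \ge\ \frac\alpha{160}\norm{\E[w\mid V]-w_Z}_1\ \ge\ \frac\alpha{80}\,\sup\Delta_T ,
\]
the supremum being over all kernels that depend on $x$ only through $V$.
\end{corollary}
\begin{proof}
If $v$ is a function of $Z$, then $v-w_Z$ is the conditional expectation of $v-\E[w\mid V]$ given $Z$. Hence $\norm{\E[w\mid V]-w_Z}_1\le2\norm{\E[w-v\mid V]}_1$, and Theorem~\ref{thm:lb} gives the first inequality. The second is Lemma~\ref{lem:suff}.
\end{proof}

The optimal weight in Theorem~\ref{thm:lb} may depend on $V$. In the Gaussian model it need not. Take the covariates and the sketch of Assumption~\ref{ass:gauss}, fix $0<\tau<\nu$ and put $\rho=\tau/\nu$. Consider the regular kernels that depend on $x$ only through $(\Pi x,\ip\beta x)$, for some unknown unit vector $\beta\in\ker\Pi$ with $|\ip\beta{e_0}|\le\rho$. Let $\mathfrak M_m(\tau)$ be the minimax expected loss over this class, for rules that see the \emph{full} data $(X_i,Y_i)_{i\le m}$.

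\begin{theorem}[Unknown index]\label{thm:gausslb}
\leavevmode
\begin{enumerate}[leftmargin=2em,itemsep=2pt]
\item[(a)] (All parameters) Let $d\ge k+1+m^2$, and let $G=\ip\beta X$ for any unit $\beta\in\ker\Pi$ with $\ip\beta{e_0}=\rho$. With $\mathcal R=\mathcal R_m\bigl((Z,U),(Z,G)\bigr)$,
\[
\frac\alpha{80}\,\mathcal R\ \le\ \mathfrak M_m(\tau)\ \le\ 27\,\mathcal R .
\]
\item[(b)] (Explicit rate) Let $d\ge k+1+m$ and $\tau\le1$. Put
\[
\epsilon_l=\frac{\min\{\tau^l,\ \nu^l/\sqrt m\}}{\sqrt{l!}},\qquad D=\Bigl\lfloor\frac{\log m}{2\log(\nu/\tau)}\Bigr\rfloor .
\]
Then
\[
\frac\alpha{200}\max_{l\ge0}2^{-l/2}\epsilon_l\ \le\ \mathfrak M_m(\tau)\ \le\ 25K_Z\Bigl(\sum_{l\le D+1}\epsilon_l^2\Bigr)^{1/2},
\]
and Algorithm~\ref{alg} with the weight $v_D$ achieves the upper bound. In particular, if $\nu\ge1$, then
\begin{equation}\label{eq:rate}
\mathfrak M_m(\tau)\asymp\tau^{D+1}+\frac{\nu^D}{\sqrt m},
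\end{equation}
with constants depending only on $\alpha$, $D$ and $K_Z$.
\end{enumerate}
\end{theorem}

\paragraph{Idea of the construction.}
Both theorems are proved in Appendix~\ref{app:lb}. The baseline response density drops by a factor of two at its $(1-\alpha)$-quantile, so a set with small loss must be close to the oracle interval. The alternative moves mass across that quantile, in an amount proportional to a bounded function $\psi(x)$. Duality supplies a $\psi$ with target mean $\mathcal R_m$ that is nearly invisible in the source data. For an unknown index we rotate $\psi$ in a random direction. In part (b), $\psi$ is a Hermite function orthogonal to all polynomials of degree below $l$.

\paragraph{Upper and lower bounds together.}
By Corollary~\ref{cor:allsets}, with $V=(Z,G)$, every rule based on sketched data has risk at least $\frac\alpha{80}(2\Phi(\tau/2)-1)$ in this model, however large $m$ is. By \eqref{eq:rate}, a rule that also uses the discarded ratio gains one power of $\tau$ each time $m$ is multiplied by $(\nu/\tau)^2$. Part (a) says that in high dimension the remaining covariates are worth at most a constant factor.

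\section{Discussion and open problems}\label{sec:disc}

\paragraph{What a correction is for.}
A sketch removes the cost of the shift that it discards, and a correction removes most of the bias that this creates. The gain is largest when the discarded shift is large and only weakly related to the score, that is, when $\tau\ll\nu$. The bounds of order three and higher rely on structure in the shift, and Remark~\ref{rem:sharp} shows that some structure is necessary. Our results are theoretical. We have run no experiments, and the constant in \eqref{eq:err} is too large for that bound to be informative at small calibration sizes.

\paragraph{Open problems.}
First, Theorem~\ref{thm:gausslb} counts every labelled point in $m$ and needs the dimension to exceed $m$. With many more labels than covariates the index can be learned, and we have not determined the rate in that regime. Second, our minimax bounds differ by a factor of order $1/\alpha$; closing this gap should require a notion of leakage localised at the tail of the score. Third, we assume that the shift is known. The effect of estimating it on a correction of high degree remains to be studied.

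\appendix

\section{Proof of Lemma~\ref{lem:alg}}\label{app:alg}

Let $\omega_i$ be the uniform labels used to break ties. One point is \emph{ahead} of another if its pair $(S,\omega)$ is lexicographically larger. If $b>\alpha$, the set is $\R$ and its coverage error is $\alpha<b\le\norm v_2/\sqrt m$; here we use \eqref{eq:reserve} and $\norm{v-w_Z}_2\le\norm v_2$. Both bounds then hold, so assume $b\le\alpha$.

\paragraph{Validity.}
Add a point with index $n=m+1$, drawn from the \emph{source} and given its own label, and use it as the test point. Then $\Lambda=(\alpha-b)\sum_{i\le n}u_i$ is nonnegative and symmetric in the $n$ points. Run the loop of Algorithm~\ref{alg} on all $n$ points with this $\Lambda$, and let $I_i$ indicate that point $i$ is marked.

Suppose that some point is marked, and let $j$ be the last marked rank. Unmarked steps add nonnegative amounts, so
\[
\sum_iv_iI_i\le W_j=W_{j-1}+v_{(j)}\le\Lambda+v_{(j)}-u_{(j)} .
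\]
If no point is marked, the sum is $0$. In both cases it is at most $\Lambda+\max_i(v_i-u_i)_+$. Exchangeability, $\E u_i=1$ and \eqref{eq:reserve} give
\begin{equation}\label{eq:signed}
\E[v_nI_n]=\frac1n\,\E\sum_iv_iI_i\le(\alpha-b)+b=\alpha .
\end{equation}

Suppose that exactly $j$ calibration points are ahead of point $n$. The first $j$ steps of the pooled loop coincide with those of the algorithm. Hence $I_n=1$ if and only if $W_l+u_n\le\Lambda$ for all $l\le j$, that is, if and only if $j<J$. This has two consequences. First, $S_n>S_{(J)}$ implies $I_n=1$. Second, given the calibration points and their labels, $I_n$ is a function of $(Z_n,S_n,\omega_n)$. Averaging it over $\omega_n$ gives a function $f(Z_n,S_n)\in[0,1]$ that dominates the indicator of miscoverage. Apply \eqref{eq:transfer} to $f$, average over the calibration sample and use \eqref{eq:signed}. This yields $\Prob_Q\{Y\notin\Cset_v(X)\}\le\alpha+\Delta_T(v)$.

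\paragraph{Realised coverage.}
We may assume that $K=\norm v_2$ is finite. Then $\norm{w_Z}_2\le K$ and $b\le K/\sqrt m$.

\emph{Step 1: a uniform bound.} Let $\mathcal A$ consist of the whole space of pairs $(s,\omega)$ and of the sets of pairs that are strictly, or weakly, ahead of a given pair. Put
\[
\mathcal E=\sup_{A\in\mathcal A}\Bigl|\frac1m\sum_{i\le m}v_i\ind_A(S_i,\omega_i)-\E[v\ind_A(S,\omega)]\Bigr|,\qquad \varepsilon=\mathcal E+\Delta_T(v).
\]
Each $A$ picks out an initial segment of the ranking. Symmetrisation with independent signs $\sigma_l$ \cite[Lemma 2.3.1]{vdvw1996} and Doob's $L^2$ inequality give
\[
\E\,\mathcal E\le\frac2m\,\E\max_j\Bigl|\sum_{l\le j}\sigma_lv_{(l)}\Bigr|\le\frac4m\,\E\Bigl(\sum_iv_i^2\Bigr)^{1/2}\le\frac{4K}{\sqrt m},
\]
where the first expectation may be read as an outer one. By \eqref{eq:transfer}, the weighted empirical mass of every $A\in\mathcal A$ is within $\varepsilon$ of $Q(A)$.

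\emph{Step 2: the plain walk.} Let $\Sigma_j=\sum_{l\le j}v_{(l)}$. For $\ell\in\R$, let $j(\ell)$ be the first $j\ge0$ with $\Sigma_j>\ell$, or $m+1$ if there is none, and put $q(\ell)=S_{(j(\ell))}$. We claim that
\begin{equation}\label{eq:walk}
\min\{1,\ \ell/m-\varepsilon\}\ \le\ Q\{S>q(\ell)\}\ \le\ \max\{\ell,0\}/m+\varepsilon .
\end{equation}
If $j(\ell)=0$, then $\ell<0$ and the probability is $0$. If $j(\ell)=m+1$, the probability is $1\le\Sigma_m/m+\varepsilon\le\ell/m+\varepsilon$. Otherwise, consider the sets strictly and weakly ahead of the point of rank $j=j(\ell)$. Both have $Q$-mass $Q\{S>q(\ell)\}$, because $S$ has no atoms under $Q$. Their weighted empirical masses are $\Sigma_{j-1}/m\le\ell/m$ and $\Sigma_j/m>\ell/m$. This proves \eqref{eq:walk}.

\emph{Step 3: comparison with the algorithm.} Put
\[
\Omega=\sum_{i\le m}u_i,\quad u^*=\max_{i\le m}u_i,\quad t=K\sqrt m,\quad
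\ell_1=(\alpha-b)\Omega,\quad \ell_0=\ell_1-u^*-t .
\]
Since $W_j\ge\Sigma_j$ and $\Lambda-u\le\ell_1$, we always have $J\le j(\ell_1)$. Now let $u\le t$. Because $\ell_0+u^*\le\Lambda$, induction shows that every rank $1\le j<j(\ell_0)$ is marked and has $W_j=\Sigma_j$. Hence $W_j+u\le\ell_0+t\le\Lambda$ for all $0\le j<j(\ell_0)$, and $J\ge j(\ell_0)$.

The threshold is therefore at least $q(\ell_1)$ for every test point, and at most $q(\ell_0)$ whenever $w_Z\le t$. Markov's inequality gives $Q\{w_Z>t\}\le K^2/t$. Combining these facts with \eqref{eq:walk},
\[
\bigl|\Cov(\Cset_v)-(1-\alpha)\bigr|\le\Delta_T(v)+\mathcal E+\Bigl|\frac\Omega m-1\Bigr|+b+\frac{u^*}m+\frac tm+\frac{K^2}t .
\]
Each of the last five terms has expectation at most $K/\sqrt m$; for $u^*$ use $u^*\le(\sum_iu_i^2)^{1/2}$. Together with Step 1, this gives the constant $9$.

\paragraph{The uncorrected case.}
If $v=w_Z$, then $b=0$ and $W_j=\sum_{l\le j}u_{(l)}$ is nondecreasing. When $u>0$, which holds $Q$-almost surely, $J\le m$ and
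\[
S_{(J)}=\inf\Bigl\{q\in\R:\ u+\sum_iu_i\ind\{S_i>q\}\le\alpha\Bigl(u+\sum_iu_i\Bigr)\Bigr\},
\]
with $\inf\varnothing=+\infty$. This is the threshold of weighted conformal prediction with the weight $w_Z$.\qed

\section{Proofs of the minimax bounds (Theorems~\ref{thm:lb} and \ref{thm:gausslb})}\label{app:lb}

\subsection{The construction}

Let $B_0=[0,1-\alpha]$ and $B_1=(1-\alpha,1+\alpha]$. For a measurable function $\psi$ of $x$ with values in $[-1,1]$, let $P^\psi$ be the kernel whose density is
\[
1-\frac{\eta(x)}{1-\alpha}\ \text{ on }B_0,\qquad \frac12\Bigl(1+\frac{\eta(x)}\alpha\Bigr)\ \text{ on }B_1,\qquad\text{where }\eta=\frac\alpha4\psi .
\]
It gives mass $\alpha+\eta(x)$ to $B_1$. Its density lies in $[\frac34,\frac54]$ on $B_0$ and in $[\frac38,\frac58]$ on $B_1$, so it is regular.

\begin{lemma}[Separation for arbitrary sets]\label{lem:sep}
Let $\E_Q\psi^0=0$, and let $\E_Q\psi_\theta=h\ge0$ for every $\theta$ in a finite set. Suppose that the law of the observed data under $P^{\psi^0}$ is within total variation $\frac12$ of the uniform mixture of its laws under the $P^{\psi_\theta}$. Then every rule has expected loss at least $\alpha h/80$ under one of these kernels.
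\end{lemma}
\begin{proof}
For a realised map $C$, put $s_0=\E_Q|B_0\setminus C(X)|$ and $s_1=\E_Q|B_1\cap C(X)|$. These numbers do not depend on the kernel. Under $P^{\psi^0}$ we have $q_\star=1-\alpha$. The coverage is at most $1-\alpha-\frac34s_0+\frac58s_1$, and the length exceeds $q_\star$ by $s_1-s_0$. Hence
\[
\mathcal L(C)\ge\bigl(\tfrac34s_0-\tfrac58s_1\bigr)+\tfrac34(s_1-s_0)=s_1/8 .
\]
Under $P^{\psi_\theta}$ the coverage is at most $1-\alpha-\alpha h/4+\frac58s_1$. With $c=\alpha h/20$, this gives $\mathcal L(C)\ge5(c-s_1/8)_+$. Put $g=\min\{s_1/8,c\}\in[0,c]$. The loss is at least $g$ under the first kernel and at least $c-g$ under each of the others. The expectation of $g$ under the first law and that of $c-g$ under the mixture add up to at least $c(1-\TV)\ge c/2$. One of them is therefore at least $c/4$.
\end{proof}

\begin{lemma}[Indistinguishability]\label{lem:tv}
The total-variation condition of Lemma~\ref{lem:sep} holds in each of the following cases.
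\begin{enumerate}[leftmargin=2em,itemsep=1pt]
\item[(a)] The data are $(O_i,Y_i)_{i\le m}$, there is one alternative $\psi^1$, and $\norm{\E[\psi^1-\psi^0\mid O]}_2\le m^{-1/2}$.
\item[(b)] The data are $(X_i,Y_i)_{i\le m}$, $\psi^0=0$, $\theta$ ranges over $\{\pm p^{-1/2}\}^p$, and
\begin{equation}\label{eq:overlap}
m\,\E[\psi_\theta\psi_{\theta'}]\le2+2p\ip\theta{\theta'}^2\qquad\text{for all }\theta,\theta'.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\TV\le\frac12\sqrt{\chi^2}$, it suffices to show that the chi-square divergence between the two laws of the sample is at most $1$.

(a) Given $O$, the response has a density of the same two-band form, with $\eta^j=\frac\alpha4\E[\psi^j\mid O]$. The divergence for one observation is
\[
\E\Bigl[(\eta^1-\eta^0)^2\Bigl(\frac1{1-\alpha-\eta^0}+\frac1{\alpha+\eta^0}\Bigr)\Bigr]\le\frac43\cdot\frac{\E(\eta^1-\eta^0)^2}{\alpha(1-\alpha)}\le\frac1{12m}.
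\]
For $m$ observations it is at most $e^{1/12}-1<1$.

(b) Let $L_\theta$ be the likelihood ratio of one observation under $P^{\psi_\theta}$ against $P^0$. Under $P^0$,
\[
\E[L_\theta L_{\theta'}]=1+\frac{\alpha}{16(1-\alpha)}\,\E[\psi_\theta\psi_{\theta'}].
\]
Let $\theta,\theta'$ be independent and uniform, and put $\zeta=\ip\theta{\theta'}$. By \eqref{eq:overlap},
\[
1+\chi^2=\E_{\theta,\theta'}\bigl(\E[L_\theta L_{\theta'}]\bigr)^m\le e^{1/8}\,\E e^{p\zeta^2/8}.
\]
The variable $\sqrt p\,\zeta$ is a normalised sum of independent signs, so $\E e^{t\sqrt p\zeta}\le e^{t^2/2}$ for all $t$. With an independent $N\sim N(0,1)$, we get $\E e^{p\zeta^2/8}=\E e^{N\sqrt p\zeta/2}\le\E e^{N^2/8}=2/\sqrt3$. Thus $\chi^2<0.31$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

\emph{Upper bound.} Let $v$ be a square-integrable function of $O$ and put $\delta=\norm{\E[w-v\mid V]}_1$. Then $|1-\E v|\le\delta$. The function $v'=v+1-\E v$ is a correction of the constant sketch. Its leakage is at most $\delta$ by Lemma~\ref{lem:suff}, and $\norm{v'}_2\le\norm v_2+\delta$. For the constant sketch, Algorithm~\ref{alg} uses only $(O_i,Y_i)_{i\le m}$ and returns a common threshold. By Lemma~\ref{lem:alg} and \eqref{eq:losscov}, its expected loss is at most
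\begin{equation}\label{eq:upper}
\frac83\Bigl(\delta+\frac{9(\norm v_2+\delta)}{\sqrt m}\Bigr)\le27\Bigl(\delta+\frac{\norm v_2}{\sqrt m}\Bigr).
\end{equation}
Take the infimum over $v$.

\emph{Lower bound.} Let $\Psi$ be the unit ball of $L^\infty(\sigma(V))$, which is convex and weak-$*$ compact. Then
\[
\mathcal R_m(O,V)=\inf_v\max_{\psi\in\Psi}\Bigl\{\E[(w-v)\psi]+\norm v_2/\sqrt m\Bigr\}.
\]
The expression in braces is convex and continuous in $v$, and affine and weak-$*$ continuous in $\psi$. By Sion's minimax theorem \cite{sion1958}, the infimum and the maximum can be exchanged. For fixed $\psi$, the infimum over $v$ equals $\E[w\psi]$ if $\norm{\E[\psi\mid O]}_2\le m^{-1/2}$, and $-\infty$ otherwise. So there is a function $\psi$ of $V$ with
\begin{equation}\label{eq:witness}
|\psi|\le1,\qquad \norm{\E[\psi\mid O]}_2\le m^{-1/2},\qquad \E_Q\psi=\mathcal R_m(O,V).
\end{equation}
Apply Lemmas~\ref{lem:sep} and \ref{lem:tv}(a) with $\psi^0=0$ and $\psi^1=\psi$.\qed

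\subsection{Proof of Theorem~\ref{thm:gausslb}}

Let $p=m^2$ in part (a) and $p=m$ in part (b). Choose orthonormal vectors $e_1,\dots,e_p$ in $\ker\Pi$, all orthogonal to $e_0$. For $\theta\in\{\pm p^{-1/2}\}^p$ put
\[
U_\theta=\sum_j\theta_j\ip{e_j}X,\qquad G_\theta=\rho U+\sqrt{1-\rho^2}\,U_\theta .
\]
Each $G_\theta$ is an admissible index, with law $N(0,1)$ under $P$ and $N(\tau,1)$ under $Q$. Write $\zeta=\ip\theta{\theta'}$. We use the following consequence of the identity $\E[H_l(N')\mid N]=\gamma^lH_l(N)$, for a standard Gaussian pair $(N,N')$ with correlation $\gamma$. If $|f|\le1$ and $f$ is orthogonal under $N(0,1)$ to the polynomials of degree below $l$, then
\begin{equation}\label{eq:mehler}
|\E[f(N)f(N')]|\le|\gamma|^l .
\end{equation}

\emph{(a), upper bound.} Let $\beta$ be any admissible index vector and put $c=\ip\beta{e_0}/\rho\in[-1,1]$. The triple $(Z,U,\ip\beta X)$ has the same law as $(Z,U,cG+\sqrt{1-c^2}\,N)$, where $N$ is an independent standard normal variable. If $v$ is a function of $(Z,U)$, then so is $w-v$, and Jensen's inequality gives
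\[
\norm{\E[w-v\mid Z,\ip\beta X]}_1\le\norm{\E[w-v\mid Z,G]}_1 .
\]
So \eqref{eq:upper}, with $\delta$ equal to the right-hand side, holds for the whole class with one and the same rule.

\emph{(a), lower bound.} Take $\psi=\psi(Z,G)$ from \eqref{eq:witness} with $O=(Z,U)$, and put $\psi_\theta=\psi(Z,G_\theta)$. The law of $(Z,U,G_\theta)$ does not depend on $\theta$, so $\E_Q\psi_\theta=\mathcal R$ and $\E[\psi_\theta\mid O]=\E[\psi\mid O]$. The pair $(U_\theta,U_{\theta'})$ is independent of $O$ and has correlation $\zeta$. Expanding in Hermite polynomials of this pair shows that the conditional covariance of $\psi_\theta$ and $\psi_{\theta'}$ given $O$ is at most $|\zeta|\Var(\psi_\theta\mid O)\le|\zeta|$. Therefore
\[
m\,\E[\psi_\theta\psi_{\theta'}]\le1+m|\zeta|\le2+2p\zeta^2 .
\]
Lemmas~\ref{lem:sep} and \ref{lem:tv}(b) give the bound.

\emph{(b), upper bound.} Since $\E v_D=1$, the weight $v_D$ is also a correction of the constant sketch. Run Algorithm~\ref{alg} in that form. By the choice of $D$, we have $\epsilon_l=\nu^l/\sqrt{m\,l!}$ for $l\le D$, and $\epsilon_{D+1}=\tau^{D+1}/\sqrt{(D+1)!}$. By \eqref{eq:taylor}, Lemmas~\ref{lem:alg} and \ref{lem:suff}, and \eqref{eq:losscov}, the expected loss is at most
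\[
\frac83\Bigl\{\frac{\epsilon_{D+1}}2+9K_Z\Bigl(\sum_{l\le D}\epsilon_l^2\Bigr)^{1/2}\Bigr\}\le25K_Z\Bigl(\sum_{l\le D+1}\epsilon_l^2\Bigr)^{1/2},
\]
using the Cauchy--Schwarz inequality and $K_Z\ge1$.

\emph{(b), lower bound.} For each $l$ we satisfy the hypotheses of Lemma~\ref{lem:sep} with $h\ge0.4\cdot2^{-l/2}\epsilon_l$, which gives the constant $\alpha/200$.

For $l=0$, take $\psi^0=0$ and $\psi^1=m^{-1/2}$. Then $h=\epsilon_0$, and Lemma~\ref{lem:tv}(a) applies with $O=X$.

For $l=1$, put $\rho'=\min\{\rho,m^{-1/2}\}$, so that $\nu\rho'=\epsilon_1\le1$. Take $\psi^0=\sin\ip{e_1}X$ and $\psi^1=\sin\ip{e_1+\rho'e_0}X$. Both kernels belong to the class, $\E_Q\psi^0=0$, and $\norm{\psi^1-\psi^0}_2\le\rho'\le m^{-1/2}$. So Lemma~\ref{lem:tv}(a) applies, and
\[
h=e^{-(1+\rho'^2)/2}\sin\epsilon_1\ge e^{-1}\sin(1)\,\epsilon_1\ge0.4\cdot2^{-1/2}\epsilon_1 .
\]

For $l\ge2$, let $f_l(g)=H_l(\sqrt2\,g)\,e^{-g^2/2}/\sqrt{l!}$. Indritz's inequality \cite{indritz1961} states that $|H_l(x)|\le\sqrt{l!}\,e^{x^2/4}$ for all real $x$, so $|f_l|\le1$. For $N\sim N(0,1)$ and any function $\chi$ of at most exponential growth, a change of variable gives
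\[
\E[f_l(N)\chi(N)]=\frac1{\sqrt{2\,l!}}\,\E[H_l(N)\chi(N/\sqrt2)] .
\]
Hence $f_l$ is orthogonal to the polynomials of degree below $l$. Taking $\chi(g)=e^{\tau g-\tau^2/2}$ and using $\E[H_l(N)e^{tN}]=t^le^{t^2/2}$, we also get
\[
\E f_l(N+\tau)=2^{-(l+1)/2}e^{-\tau^2/4}\,\frac{\tau^l}{\sqrt{l!}} .
\]
Put $\psi_\theta=cf_l(G_\theta)$ with $c=\min\{1,\rho^{-l}m^{-1/2}\}$. Then $h=2^{-(l+1)/2}e^{-\tau^2/4}\epsilon_l\ge0.4\cdot2^{-l/2}\epsilon_l$. The correlation $\gamma=\rho^2+(1-\rho^2)\zeta$ of $G_\theta$ and $G_{\theta'}$ satisfies $|\gamma|\le(1-|\zeta|)\rho^2+|\zeta|$. Convexity of $x\mapsto x^{l/2}$ gives $|\gamma|^{l/2}\le\rho^l+|\zeta|$. By \eqref{eq:mehler},
\[
m\,\E[\psi_\theta\psi_{\theta'}]\le mc^2(2\rho^{2l}+2\zeta^2)\le2+2p\zeta^2 ,
\]
so Lemma~\ref{lem:tv}(b) applies.

Finally, let $\nu\ge1$. Then $\epsilon_l\le\nu^D/\sqrt m$ for $l\le D$, which gives the upper half of \eqref{eq:rate}. The lower half follows from the terms $l=D$ and $l=D+1$.\qed

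\end{document}
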